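# CRITICAL MIXING RATES FOR KERNEL ESTIMATORS OF PRODUCT DENSITIES AND PAIR CORRELATION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

We consider stationary point processes in $\mathbb R^d$ with moments of order $s>4$, with $\beta$-mixing rate $O(t^{-q})$, and with product densities up to order four that are bounded near the lags under study. Heinrich and Liebscher obtained the usual variance formula for second-order kernel estimators when $q>2ds/(s-4)$. We show that the critical exponent is

$$d\,\max\Big\{\frac{2s}{s-2},\ \frac{\kappa}{\kappa-1}\cdot\frac{s}{s-4}\Big\}.$$

For the product density at a non-zero lag, $\kappa=3$. For the pair correlation function of an isotropic process at a positive distance, $\kappa=d+2$, provided that $d\le3$ or $s\ge8$. Above the critical exponent the variance formula and asymptotic normality hold. Below it we construct Poisson cluster processes for which the variance is larger by a power of the bandwidth, as long as the bandwidth does not decrease too fast. The proofs rest on counting paths and cycles in graphs of almost equal distances.

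*Keywords:* Product density; pair correlation function; kernel estimator; absolute regularity; estimation variance; asymptotic normality; Poisson cluster process; unit distances

*AMS subject classifications:* Primary: 60G55; Secondary: 62G20, 52C10

## 1. INTRODUCTION

A kernel estimator of the second-order product density is a weighted count of the pairs of points whose difference is close to a given lag. Such pairs are rare, and one expects the count to fluctuate as if they occurred independently. The usual standard errors and bandwidth rules rest on this expectation. We determine how much mixing is needed to justify it.

Let $\Psi$ be a simple stationary point process in $\mathbb R^d$ with intensity $\lambda>0$. Its product densities $\varrho^{(i)}$ are normalized so that the $i$th factorial moment measure has the symmetric density $\lambda\varrho^{(i)}(x_1-x_i,\dots,x_{i-1}-x_i)$. If $\Psi$ is isotropic, its pair correlation function is $g(\|x\|)=\varrho^{(2)}(x)/\lambda$. We write $|B|$ for volume, $b(x,r)$ for a closed ball, and $\omega_d=|b(o,1)|$.

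Let $\beta(u,t)$ be the absolute regularity coefficient between the restrictions of $\Psi$ to $[-u,u]^d$ and to the complement of $[-u-t,u+t]^d$. We use the mixing condition of Heinrich and Liebscher [10] in the following form.

**Condition $\beta(q)$** For all $u,t\ge1$,
$$\beta(u,t)\le \max\{1,u/t\}^{d-1}\beta_\Psi(t),\qquad \beta_\Psi(t)\le c\,t^{-q}.$$

For a Poisson cluster process with centre intensity $\lambda_0$ and cluster radius $R_c$, the first inequality holds with
$$\beta_\Psi(t)=c\,\lambda_0\,\mathbb E R_c^d\,1(R_c\ge t/4),\tag{1.1}$$
see Heinrich [8] and [10, Section 1].

Theorems 2.1 and 3.1 of [10] give the asymptotic variances of the kernel estimators of $\varrho^{(2)}$ and $g$. They require moments of order $s>4$ and $\beta_\Psi(t)=o(t^{-2ds/(s-4)})$. The strong convergence theorems of [10] inherit this restriction.

Asymptotic normality is known under hypotheses of other kinds: see Heinrich [7] for cluster processes, Heinrich and Klein [9] for Brillinger-mixing processes, and Biscio and Lavancier [1] for determinantal processes. Biscio and Waagepetersen [2] give a general central limit theorem under $\alpha$-mixing. Florakis et al. [6] recently adapted the method of [10] to distances near zero, and Mastrilli [12] proved minimax lower bounds under cumulant conditions. To our knowledge, the exponent in [10] has been neither lowered nor tested by examples.

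Put
$$q_\kappa=d\,\max\Big\{\frac{2s}{s-2},\ \frac{\kappa}{\kappa-1}\cdot\frac{s}{s-4}\Big\}.\tag{1.2}$$
The exponent of [10] is $q_2$. We prove that the critical exponent is $q_3$ for the product density, and $q_{d+2}$ for the pair correlation function when $d\le3$ or $s\ge8$.

The two terms in (1.2) come from two kinds of large, rare clusters. The first kind is crowded with isolated pairs at the given lag. The second contains groups of $2m$ points that form about $m^2$ such pairs. The main work is to show that no other local geometry does more harm.

Several tools are borrowed. The exponent $2d$, which is the limit of (1.2) as $s\to\infty$, is familiar from density estimation for mixing random fields, see El Machkouri [4]. Counting common neighbours goes back to Kővári, Sós and Turán [11] and, for unit distances in space, to Erdős [5]. Oberlin and Oberlin [13] study a continuous version of that problem. The parallel plates in Section 6.2 are Knapp's example from harmonic analysis, cf. [14].

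Section 2 states the results for the product density, and Section 3 those for the pair correlation function. Section 4 contains the inequalities for geometric graphs. The theorems are proved in Sections 5 and 6. The letters $c,c_0,c_1,\dots$ denote positive constants, and $c$ may change from one occurrence to the next. We write $\asymp$ for equality up to such constants.

## 2. RESULTS

Let $W_n=[0,n]^d$ and $x\ne o$. The estimator of $\lambda\varrho^{(2)}(x)$ studied in [10] is
$$\hat\varrho_n(x)=\frac1{(nb_n)^d}\sum_{x_1,x_2\in\Psi}^{\ne}1_{W_n}(x_1)\,k\Big(\frac{x_2-x_1-x}{b_n}\Big).$$
A *kernel* is a bounded measurable function $k$ with integral one that vanishes outside some ball $b(o,R)$. It may take negative values. The next two conditions are taken from [10].

**Condition $\mathcal M(s)$** $\mathbb E\Psi([0,1]^d)^s<\infty$, and $\varrho^{(2)},\varrho^{(3)},\varrho^{(4)}$ exist.

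**Condition $\mathcal P(\Sigma)$** The function $\varrho^{(2)}$ is continuous at each point of the compact set $\Sigma$. Moreover, for some neighbourhood $U$ of $\Sigma$,
$$\sup_{u,v\in U\cup(-U)}\varrho^{(3)}(u,v)<\infty,\qquad \sup_{u,v\in U,\ w\in\mathbb R^d}\varrho^{(4)}(u,w,v+w)<\infty.$$

**Theorem 2.1.** *Let $s>4$ and $q>q_3$, and assume $\beta(q)$, $\mathcal M(s)$ and $\mathcal P(\{x\})$. Put $\sigma^2=\lambda\varrho^{(2)}(x)\int k^2$. If $b_n\to0$ and $nb_n\to\infty$, then*
$$(nb_n)^d\operatorname{Var}\hat\varrho_n(x)\to\sigma^2,\qquad (nb_n)^{d/2}\big(\hat\varrho_n(x)-\mathbb E\hat\varrho_n(x)\big)\Rightarrow\mathcal N(0,\sigma^2).$$

**Theorem 2.2.** *Let $s>4$, $0<q<q_3$, $x\neq o$ and $0<a<1/2$. There are a number $\eta>0$ and a stationary Poisson cluster process with the following properties. The process satisfies $\beta(q)$, $\mathcal M(s)$ and $\mathcal P(\{x\})$, and $\varrho^{(2)}$ is constant on $b(o,2\|x\|)$. For every kernel and every sequence $b_n\to0$ with $b_n\ge n^{-a}$,*
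$$b_n^{2d\eta}\,(nb_n)^d\operatorname{Var}\hat\varrho_n(x)\to\infty.\tag{2.1}$$
*If $a<d/(2(d+q_3))$, then in addition*
$$\sup_{y\in\mathbb R}\mathbb P\big(|\hat\varrho_n(x)-y|\le b_n^{-d\eta}(nb_n)^{-d/2}\big)\to0.\tag{2.2}$$

**Remark 1** The critical exponent changes form at the tenth moment:
$$q_3=\frac{3ds}{2(s-4)}\quad(4<s\le10),\qquad q_3=\frac{2ds}{s-2}\quad(s\ge10).$$

**Remark 2** Take $b_n=n^{-a}$ in (2.2). The error then fails to be $O(\ln^{1/2}n\,(nb_n)^{-d/2})$, even in probability and under any centring. This is the leading term in Theorems 2.2 and 2.3 of [10]. For $q<q_3$ it cannot be guaranteed, however smooth $\varrho^{(2)}$ is near $x$.

## 3. THE PAIR CORRELATION FUNCTION

Let $\Psi$ be isotropic, let $r>0$, and put $\Sigma_r=\{u:\|u\|=r\}$. With a kernel $k$ on $\mathbb R$, the estimator of $\lambda^2g(r)$ is
$$\hat g_n(r)=\frac1{d\omega_dr^{d-1}n^db_n}\sum_{x_1,x_2\in\Psi}^{\ne}1_{W_n}(x_1)\,k\Big(\frac{\|x_2-x_1\|-r}{b_n}\Big).$$

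**Theorem 3.1.** *Let $\kappa=d+2$ if $d\le3$, and $\kappa=4$ if $d\ge4$. Let $s>4$ and $q>q_\kappa$, and let the isotropic process $\Psi$ satisfy $\beta(q)$, $\mathcal M(s)$ and $\mathcal P(\Sigma_r)$. Put*
$$\sigma^2=\frac{2\lambda^2g(r)}{d\omega_dr^{d-1}}\int k^2.$$
*If $b_n\to0$ and $n^db_n\to\infty$, then*
$$n^db_n\operatorname{Var}\hat g_n(r)\to\sigma^2,\qquad (n^db_n)^{1/2}\big(\hat g_n(r)-\mathbb E\hat g_n(r)\big)\Rightarrow\mathcal N(0,\sigma^2).$$

**Theorem 3.2.** *Let $d\ge1$, $s>4$, $0<q<q_{d+2}$, $r>0$ and $0<a<1/(d+1)$. There are a number $\eta>0$ and a stationary isotropic Poisson cluster process with the following properties. The process satisfies $\beta(q)$, $\mathcal M(s)$ and $\mathcal P(\Sigma_r)$, and $g$ is constant on $[0,2r]$. For every kernel and every sequence $b_n\to0$ with $b_n\ge n^{-ad}$,*
$$b_n^{2\eta}\,n^db_n\operatorname{Var}\hat g_n(r)\to\infty.$$
*If $a<d/((d+1)(d+q_{d+2}))$, then in addition*
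$$\sup_{y\in\mathbb R}\mathbb P\big(|\hat g_n(r)-y|\le b_n^{-\eta}(n^db_n)^{-1/2}\big)\to0.$$

For $s\ge8$ and $d\ge2$ we have $q_4=q_{d+2}=2ds/(s-2)$. The two theorems therefore give the following.

**Corollary 3.1.** *Let $s>4$, and suppose that $d\le3$ or $s\ge8$. The variance formula of Theorem 3.1 holds for all isotropic processes satisfying $\beta(q)$, $\mathcal M(s)$ and $\mathcal P(\Sigma_r)$ if $q>q_{d+2}$. It fails for some of them if $q<q_{d+2}$.*

For $d\le3$ the exponent changes form at $s=6+4/d$, and the failure occurs at the customary bandwidth $b_n=n^{-d/5}$. With six moments the exponents are as follows.

| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| required in [10] | 6 | 12 | 18 |
| critical for $\hat\varrho_n$ | 4.5 | 9 | 13.5 |
| critical for $\hat g_n$ | 4.5 | 8 | 11.25 |

**Remark 3** Theorem 3.1 of [10] imposes Condition $\mathcal P$ at a single point. Since pairs in all directions enter $\hat g_n$, we impose it on the whole sphere, in line with Theorem 3.2 of [10]. The factor 2 in $\sigma^2$, absent from the formula displayed in [10], arises because each pair is counted in both orders.

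**Remark 4** We do not decide the case in which $q$ equals the critical exponent. For the pair correlation function with $d\ge4$ and $4<s<8$, the range $q_{d+2}\le q\le q_4$ remains open.

## 4. EDGE COUNTS IN GEOMETRIC GRAPHS

Consider a graph with $N$ vertices and $M$ edges, and put $\theta=M/N^2\le1$. A *path* is a sequence $(x',y,x,y')$ of four distinct vertices in which consecutive ones are adjacent. Let $P$ be the number of paths, and $C$ the number of those whose ends are also adjacent. The first lemma is standard.

**Lemma 4.1.** *If $M\ge8N$, then $P\ge c\,\theta^3N^4$. If $M\ge N^{3/2}$, then $C\ge c\,\theta^4N^4$.*

*Proof.* Successively delete vertices of degree less than $\delta=M/(2N)$. At least $M/2$ edges remain. If $\delta\ge4$, each of them is the middle edge of at least $(\delta-1)(\delta-2)$ paths. This gives the first bound.

Now let $M\ge N^{3/2}$, and let $n_{xx'}$ be the number of common neighbours of $x\ne x'$. Then
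$$Q:=\sum n_{xx'}=\sum_y\deg y\,(\deg y-1)\ge 2M^2/N\ge2N^2.$$
Hence $C=\sum n_{xx'}(n_{xx'}-1)\ge Q^2/N^2-Q\ge Q^2/(2N^2)$. ∎

In dimension three we also need many paths whose first and third vertices, and whose second and fourth vertices, are close together. We measure this by
$$J=\sum_{\text{paths }(x',y,x,y')}\|x-x'\|^{-2}\|y-y'\|^{-2}.$$

**Lemma 4.2.** *There are absolute constants $b_0,N_0,c>0$ with the following property. Suppose that a graph on $N\ge N_0$ points of $\mathbb R^3$ has all edge lengths in $[1-b,1+b]$, where $0<b\le b_0$, and that $\theta\ge N^{-1/6}$. Then*
$$J\ge c\,N^4(\ln N)^{-7}\min\{\theta^5N^2,\ \theta^8N/b,\ \theta^5/b^2\}.$$

*Proof.* We may assume that $J\le N^6$.

*Step 1: a subgraph with well-spaced neighbourhoods.* Pass to a bipartite subgraph with classes $X,Y$ and at least half of the edges. Keep a fixed fraction of its edges $xy$, chosen so that all vectors $x-y$ lie within angle $1/10$ of one direction. Then successively delete vertices of degree at most one, which removes at most $N$ edges. There remain $M_1\ge cM$ edges. Any two neighbours of a vertex are now at distance at most 1.

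For a remaining edge $xy$, let $f_X$ be the sum of $\|x-x'\|^{-2}$ over the other neighbours $x'$ of $y$. Define $f_Y$ symmetrically. Then $f_X,f_Y\ge1$, and the sum of $f_Xf_Y$ over the edges is at most $J$. So at least half of the edges satisfy $f_Xf_Y\le2J/M_1$.

Sort these edges by the dyadic size of $f_X\in[1,2N^6]$. We obtain a subgraph with $M_2\ge cM/\ln N$ edges, and numbers $F,G\ge1$, such that $f_X\le F$ and $f_Y\le G$ on its edges and
$$FG\le cJ/M.\tag{4.1}$$
From now on we work in this subgraph. By symmetry we assume that $F\le G$.

A set of diameter $t$ contains at most $1+Ft^2$ neighbours of a given $y\in Y$. Consequently, the $w$-neighbourhood of a curve of length $\ell$ contains at most
$$c\big(1+\ell\sqrt F+(\ell+w)wF\big)\tag{4.2}$$
of them. To see this, cover it by at most $1+\ell/t$ sets of diameter $3t$, where $t=\max\{w,F^{-1/2}\}$. The same bounds, with $G$ in place of $F$, hold for the neighbours of a given $x\in X$.

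Put $\delta=M_2/(2N)\ge c\,\theta N/\ln N$. By (4.1), it suffices to prove
$$FG\ge c\min\Big\{\delta^4,\ \frac{\delta^7}{N^4b},\ \frac{\delta^4}{N^2b^2}\Big\}.\tag{4.3}$$

*Step 2: many transversal triples.* Let $\zeta>0$. Call an ordered triple of neighbours of $y\in Y$, with repetitions allowed, *flat* if
$$|\det(x_1-y,\,x_2-y,\,x_3-y)|\le\zeta.$$
Call it *transversal* otherwise. Fix $y,x_1,x_2$ and put $a=\|x_1-x_2\|\le1$. We count the points $x_3\in b(x_1,a)$ that complete a flat triple.

If $a\le4b$, there are at most $1+64b^2F$ of them. If $a>4b$, then $\|(x_1-y)\times(x_2-y)\|\ge ca$. Thus $x_3$ is within $c\zeta/a$ of a plane through $y$, and hence within $w=c(\zeta/a+b)$ of a fixed unit circle. For $w\le a$ we apply (4.2) to an arc of length $O(a)$. For $w>a$ we use the bound $1+4a^2F\le 1+4awF$. In every case the count is at most $c_1(\sqrt F+bF+\zeta F)$.

Every triangle has a longest side. Therefore $y$ has at most
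$$3c_1(\sqrt F+bF+\zeta F)(\deg y)^2$$
flat triples.

If $\delta\le12c_1(\sqrt F+bF)$, then $FG\ge F^2\ge c\min\{\delta^4,\delta^2/b^2\}$. Since $\delta\le N$, this gives (4.3).

Otherwise choose $\zeta=\delta/(12c_1F)$. At a vertex $y$ of degree at least $\delta$, at least half of the triples are transversal. Such vertices carry at least $M_2-N\delta=N\delta$ edges, so together they have at least $N\delta^3/2$ transversal triples. Hence some triple is transversal for at least $\delta^3/(2N^2)$ vertices $y$.

*Step 3: the common neighbours of this triple.* Relabel the triple and choose coordinates so that
$$x_1=o,\qquad x_2=(a,0,0),\qquad x_3=(a',w,0),$$
with $0\le a'\le a$ and $0<w\le a\le1$. Let $y=(y_1,y_2,y_3)$ be one of the vertices just found. Then $\big|2\langle x_i,y\rangle-\|x_i\|^2\big|\le4b$ for $i=2,3$. So $y_1=a/2+O(b/a)$, and $y_2$ lies in a fixed interval of length $O(b/w)$. Transversality means that $aw|y_3|>\zeta$. In particular, $\zeta\le2a^2$.

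Write $(y_2,y_3)=\rho(\cos\psi,\sin\psi)$. From $\|y\|=1+O(b)$ we get $\rho=(1-a^2/4)^{1/2}+O(b/a)$. Hence $\cos\psi$ lies in a fixed interval of length $O(b/w)$, while $|\sin\psi|\ge\zeta/(2aw)$.

It follows that $y$ lies within $O(b/a)$ of one of two fixed circular arcs, each of length at most $c\min\{1,ab/\zeta\}$. All these vertices $y$ are neighbours of $x_1$. Applying (4.2) with $G$, and using $\zeta\le2a^2$, we obtain
$$\frac{\delta^3}{2N^2}\le c\Big(1+\sqrt{\frac{bG}{\zeta}}+\frac{b^2G}{\zeta}\Big)\le c\Big(1+\sqrt{\frac{bFG}{\delta}}+\frac{b^2FG}{\delta}\Big).$$
The left side is at least $cN^{1/2}/\ln^3N$, so the term 1 can be dropped when $N_0$ is large. This proves (4.3). ∎

We now return to point processes and fix a notation that covers both estimators.

- In the *point case*, $\Sigma=\{x\}$, $r=\|x\|$, $h=b^d$ and $\varphi(u)=k((u-x)/b)$.
- In the *sphere case*, $\Sigma=\Sigma_r$, $h=b$ and $\varphi(u)=k((\|u\|-r)/b)$.

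Let $\Gamma$ be the closed $Rb$-neighbourhood of $\Sigma\cup(-\Sigma)$. For small $b$ we have $|\Gamma|\le ch$.

For $z\in\mathbb Z^d$, let $\mathcal G_z$ be the graph whose vertices are the points of $\Psi$ in $z+[-r-2,r+2]^d$. Two vertices are joined if their difference lies in $\Gamma$ and at least one of them lies in the cell $z+[0,1)^d$. Let $M_z$ be the number of edges.

Under $\mathcal P(\Sigma)$, the factorial moment densities are bounded on edges, on triples formed by two edges with a common vertex, and on quadruples formed by two disjoint edges. Hence, uniformly in $y,z\in\mathbb Z^d$,
$$\mathbb EM_z\le ch,\qquad \mathbb E\,\#\{(e,e'):e\text{ an edge of }\mathcal G_y,\ e'\text{ an edge of }\mathcal G_z,\ e\ne e'\}\le ch^2.\tag{4.4}$$

We call $\kappa=3$ *admissible* in all cases. In the sphere case we also admit $\kappa=4$ if $d\ge2$, and $\kappa=5$ if $d=3$.

**Proposition 4.1.** *Assume $\mathcal M(s)$ with $s>4$, and $\mathcal P(\Sigma)$. If $\kappa$ is admissible and $0<1-2/p<d/q_\kappa$, then*
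$$\|M_o\,1(M_o\ge2)\|_{L^p}^2=o(h)\quad\text{as }b\to0.$$

*Proof.* Let $N,M,\theta,P,C,J$ refer to $\mathcal G_o$, and define
$$D=N^4+\frac{M(M-1)}{h^2}+\frac P{h^3}+1(\kappa\ge4)\frac C{h^4}+1(\kappa=5)\frac J{h^3}.$$
We first show that
$$\mathbb ED\le c\ln^2(1/h).\tag{4.5}$$
The first two terms have bounded means by $\mathcal M(s)$ and (4.4). A path contains two disjoint edges, so the fourth-order density is bounded on paths. This gives $\mathbb EP\le ch^3$.

In the sphere case, the decay of the Fourier transform of surface measure [14, Chapter VIII] yields $|\hat1_\Gamma(\xi)|\le cb(1+\|\xi\|)^{-(d-1)/2}$. For $d\ge2$, Plancherel's theorem then gives
$$\mathbb EC\le c\int(1_\Gamma*1_\Gamma)^2\le cb^4\!\!\int_{\|\xi\|\le1/b}\!\!(1+\|\xi\|)^{-2(d-1)}d\xi+cb^{d+1}|\Gamma|\le cb^4\ln\frac1b.$$
For $d=3$, a ball of radius $t$ meets $\Gamma$ in volume at most $c\min\{t^3,bt^2\}$. Thus $\int_\Gamma\|u-v\|^{-2}du\le cb\ln(1/b)$ for all $v$, and $\mathbb EJ\le cb^3\ln^2(1/b)$. This proves (4.5).

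On the event $\{M\ge2\}$, put $Z=\theta^2/h$ and $\Delta=D/N^4\ge1$. We claim that
$$Z\le c\ln^7(N+1)\,\big(\Delta^{1/2}/N+\Delta^{1/\kappa}\big).\tag{4.6}$$

If $M\le\max\{8,N_0\}N$, then $M^2/h\le cND^{1/2}$, which gives (4.6). Suppose now that $M$ is larger, so that also $N>N_0$. Lemma 4.1 gives $\Delta\ge c(\theta/h)^3$, that is, $Z\le c\,\theta\Delta^{1/3}$. This settles $\kappa=3$. It also settles $\kappa\in\{4,5\}$ when $\theta<N^{-1/2}$, because
$$N^{-1/2}\Delta^{1/3}\le(\Delta^{1/2}/N)^{1/2}(\Delta^{1/\kappa})^{1/2}.\tag{4.7}$$

If $\theta\ge N^{-1/2}$ and $\kappa\ge4$, the second part of Lemma 4.1 gives $Z\le c\,\theta\Delta^{1/4}$. This settles $\kappa=4$. It also settles $\kappa=5$ when $\theta<N^{-1/6}$, because
$$N^{-1/6}\Delta^{1/4}=(\Delta^{1/2}/N)^{1/6}(\Delta^{1/5})^{5/6}.\tag{4.8}$$

In the remaining case we rescale by $r$ and apply Lemma 4.2. Since $\theta\le1$, it yields
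$$\Delta\ln^7N\ge c\min\{Z^3N^2,\ Z^4N,\ Z^5\}.$$
So $Z\le c\ln^7N\,\max\{N^{-2/3}\Delta^{1/3},N^{-1/4}\Delta^{1/4},\Delta^{1/5}\}$. By (4.7) and (4.8), this proves (4.6).

Put $\Xi=M^2\,1(M\ge2)/h$. Multiplying (4.6) by $N^4$ gives
$$\Xi\le c\ln^7(N+1)\big(D^{1/2}N+D^{1/\kappa}N^{4-4/\kappa}\big).$$
Choose $p_1>p$ with $1-2/p_1<d/q_\kappa$. By (1.2), this means that
$$\frac2{p_1}>\max\Big\{\frac12+\frac1s,\ \frac1\kappa+\frac{4-4/\kappa}{s}\Big\}.$$
Hölder's inequality, (4.5) and $\mathbb EN^s<\infty$ give $\|\Xi\|_{L^{p_1/2}}\le c\ln(1/h)$. On the other hand, $\|\Xi\|_{L^1}\le ch$ by (4.4). Interpolating between these bounds shows that $\|\Xi\|_{L^{p/2}}\to0$. ∎

## 5. PROOFS OF THE RESULTS OF SECTION 2

We keep the notation of Section 4, with $b=b_n$, so that the arguments also serve in Section 6. Put
$$S_n=\sum_{x_1,x_2\in\Psi}^{\ne}1_{W_n}(x_1)\,\varphi(x_2-x_1).$$

### 5.1. Proof of Theorem 2.1

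Let $\kappa$ be admissible, let $q>q_\kappa$, and suppose that $n^dh\to\infty$. Note that $q>2d$. Put
$$v=\lim_{b\to0}\frac\lambda h\int\varphi(u)\big(\varphi(u)+\varphi(-u)\big)\varrho^{(2)}(u)\,du.\tag{5.1}$$
We prove that
$$\frac{\operatorname{Var}S_n}{n^dh}\to v,\qquad \frac{S_n-\mathbb ES_n}{\sqrt{n^dh}}\Rightarrow\mathcal N(0,v).\tag{5.2}$$
In the point case $v=\lambda\varrho^{(2)}(x)\int k^2$, so (5.2) with $\kappa=3$ is Theorem 2.1.

Write $S_n=\sum_zU_z$, where $z\in\{0,\dots,n-1\}^d$ and $U_z$ collects the terms with $x_1\in z+[0,1)^d$. Then $|U_z|\le cM_z$. Put
$$U'_z=U_z\,1(M_z\le1),\qquad U''_z=U_z-U'_z.$$

Let $a_0=2r+6$. Suppose that $V_y,V_z$ are functions of $\mathcal G_y,\mathcal G_z$, where $|y-z|_\infty>a_0$. Davydov's covariance inequality [3, Section 1.2] and $\beta(q)$ give, for $2<p\le\infty$,
$$|\operatorname{Cov}(V_y,V_z)|\le c\,\|V_y\|_{L^p}\|V_z\|_{L^p}\,|y-z|_\infty^{-q(1-2/p)}.\tag{5.3}$$

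*Cells with several edges.* Choose $p$ with $d/q<1-2/p<d/q_\kappa$. Then the bound (5.3) is summable, and Proposition 4.1 gives $\operatorname{Var}\sum U''_z=o(n^dh)$. It therefore suffices to prove (5.2) for $\sum U'_z$.

*Variance.* If $|y-z|_\infty>a_0$, the two graphs have no common edge. By (4.4), and by (5.3) with $p=\infty$,
$$|\operatorname{Cov}(U'_y,U'_z)|\le c\min\{h^2,|y-z|_\infty^{-q}\}.$$
The sum of these bounds over $z$ is $O(h^{2-2d/q})=o(h)$.

If $|y-z|_\infty\le a_0$, then $\operatorname{Cov}(U'_y,U'_z)=\mathbb EU_yU_z+O(h^{3/2})$. This is because $\mathbb E|U_z|+\mathbb EU_z^2\le ch$ and $\mathbb E(U''_z)^2\le ch^2$. Pairs of distinct edges contribute $O(h^2)$ to $\mathbb EU_yU_z$. The terms that use the same edge twice, summed over all $y$ and $z$, give
$$\lambda\int\varphi(u)\Big(n^d\varphi(u)+|W_n\cap(W_n-u)|\,\varphi(-u)\Big)\varrho^{(2)}(u)\,du=n^dh\,(v+o(1)).$$
This proves the variance formula, using only $n\to\infty$ and $b\to0$. The same estimates show that, for every finite $I\subset\mathbb Z^d$,
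$$\operatorname{Var}\sum_{z\in I}U'_z\le ch\,\#I.\tag{5.4}$$

*Normality.* Let $\ell=\lfloor n^{a_1}\rfloor$ and $t=\lfloor n^{a_2}\rfloor$, with $a_2<a_1<1/3$. Since $q>2d$, we can take both exponents so close to $1/3$ that
$$(n/\ell)^d(\ell/t)^{d-1}t^{-q}\to0.\tag{5.5}$$
Place in $W_n$ a grid of $\lfloor n/(\ell+t)\rfloor^d$ cubic blocks of side $\ell$, separated by corridors of width $t$. By (5.4), the cells outside the blocks are negligible.

Decouple the blocks one at a time, as in [10, Proposition 4.2]. By $\beta(q)$, the total variation distance between the joint law of the block sums and the product of their laws is at most a constant times the expression in (5.5). So we may treat the block sums as independent. Each has variance $\ell^dh(v+o(1))$.

Let $T$ be the number of distinct edges that are the only edge of some $\mathcal G_z$ with $z$ in a given block. The block sum is at most $cT$ in absolute value, and $T\le\ell^d$. Hence, by (4.4),
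$$\mathbb ET^4\le\mathbb ET+2\ell^{2d}\,\mathbb ET(T-1)\le c(\ell^dh+\ell^{4d}h^2).$$
The sum of the fourth central moments of the blocks, divided by $(n^dh)^2$, is therefore at most $c\big((n^dh)^{-1}+\ell^{3d}/n^d\big)$. This tends to zero, and Lyapunov's theorem completes the proof. ∎

### 5.2. Proof of Theorem 2.2

Here $\kappa=3$, $h\ge n^{-ad}$ and $a(\kappa-1)<1$. Increasing $q$ strengthens the assertion. We may therefore take $q<q_\kappa$ so close to $q_\kappa$ that
$$a(\kappa-1)q_\kappa/q<1.\tag{5.6}$$
Under the additional restriction on $a$, we may also arrange that
$$a(\kappa-1)q_\kappa(1/d+1/q)<1.\tag{5.7}$$

*Step 1: groups.* For each level $j\ge j_0$, with $j_0$ large, put $\varepsilon=2^{-j}$ and $H=V=\varepsilon^d$. The dependence on $j$ is mostly suppressed. A *group* consists of $l$ uniform points in $A=b(o,\varepsilon)$ and $l$ uniform points in $A'=b(x,2\varepsilon)$, all independent.

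Let $f_i$ be the $i$th factorial moment density of a group, and put
$$\tau_i(x_1,\dots,x_i)=\int f_i(x_1-z,\dots,x_i-z)\,dz.$$
A group has $2l$ points, all in $b(o,2r)$. Apart from this, we use only the relations $V\le1$ and $V^2H=H^\kappa$, and two further properties.

**(G1)** For $i\le4$ we have $\tau_i\le c\,l^iV^{1-i}$. On tuples of diameter at least $r/2$ we have $\tau_i\le c\,l^iV^{2-i}/H$. If $l=1$, the two points are at least $r/2$ apart.

**(G2)** If $b$ is small and $Rb\le\varepsilon<2Rb$, then the sum of $\varphi(x_2-x_1)$ over the ordered pairs of a group has mean at least $c\,l^2$.

Property (G1) holds because $f_i\le(cl/V)^i$ and $f_i$ is supported in $(A\cup A')^i$. In (G2), only pairs with $x_1\in A$ and $x_2\in A'$ contribute. For each $x_1\in A$, the support of $\varphi(\cdot-x_1)$ lies in $A'$. So each such pair has mean $b^d/|A'|\ge c$.

*Step 2: the process.* Choose $m$, $l$, $\gamma$ and $\alpha$ according to which term attains the maximum in (1.2). In case of a tie, use the first row.

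| term | $m$ | $l$ | $\gamma$ | $\alpha$ |
|---|---|---|---|---|
| first | $\lceil H^{-2/(s-2)}\rceil$ | $1$ | $m$ | $2$ |
| second | $\lceil H^{-\kappa/(s-4)}\rceil$ | $m$ | $1$ | $\kappa$ |

Put $\pi_j=j^{-2s}m^{-s}$ and $L=L_j=m^{s/q}$. In both cases $\gamma l=m$, and
$$m^s\asymp H^{-(\alpha-1)q_\kappa/d},\qquad L^d\asymp H^{-(\alpha-1)q_\kappa/q},\qquad \pi_j(\gamma l^2)^2\asymp j^{-2s}H^\alpha.\tag{5.8}$$

A *cluster* of level $j$ consists of independent groups, shifted to the points of a Poisson process of intensity $\gamma$ in $b(o,L)$. Its radius is at most $2L$. Let $\Psi_j$ be the Poisson cluster process with these clusters and with centre intensity $\pi_j/|b(o,L)|$.

Take the $\Psi_j$ independent and superpose them. The centre intensities are summable, so the result is a Poisson cluster process.

*Step 3: the conditions.* By (1.1),
$$\beta_\Psi(t)\le c\sum_{j:\,L_j\ge t/8}j^{-2s}L_j^{-q}\le c\,t^{-q}.$$

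The number of level-$j$ centres within distance $2L$ of the unit cube is Poisson with mean $O(\pi_j)$, so its $s$th moment is $O(\pi_j)$. The number of points that one cluster places in the cube is at most $2l$ times a Poisson variable of mean $O(\gamma)$. Hence
$$\|\Psi_j([0,1]^d)\|_{L^s}\le c\,\pi_j^{1/s}m=c\,j^{-2}.$$
Minkowski's inequality gives the moment bound in $\mathcal M(s)$.

The $i$th factorial cumulant density $\chi_{i,j}$ of $\Psi_j$ is the $i$th factorial moment density of a cluster, integrated against the intensity of the centres. Sort the $i$ points by the group to which they belong. Given the positions of these groups, the centre ranges over a set of volume at most $|b(o,L)|$. Therefore
$$0\le\chi_{i,j}(x_1,\dots,x_i)\le\pi_j\sum_{\mathcal B}\prod_{B\in\mathcal B}\gamma\,\tau_{\#B}(x_B),\tag{5.9}$$
where $\mathcal B$ runs over the partitions of $\{1,\dots,i\}$.

Let $i\le3$, or let $i=4$ and the quadruple have diameter at least $r/2$. We bound the products in (5.9) by means of (G1).

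- With the first row of the table, $\gamma\tau_1=2m$, $\gamma\tau_2\le cm/H$ and $\tau_3=\tau_4=0$. Since $s>4$, we have $mH\to0$. So each product is at most $cm^2H^{-2}\le cm^s$.
- With the second row, each product is at most $cm^4V^{-2}H^{-1}=cm^4H^{-\kappa}\le cm^s$.

Thus $\chi_{i,j}\le cj^{-2s}$ on these tuples. Cumulant densities add under independent superposition, and factorial moment densities are sums of products of them. So the product densities up to order four exist, the process is simple, and the bounds in $\mathcal P(\Sigma)$ hold.

Let $\chi(u)=\sum_j\chi_{2,j}(o,u)$, which is bounded and even. Add an independent Poisson process of pairs $\{z,z+u\}$, with intensity
$$\tfrac12\big(\sup\chi-\chi(u)\big)\,1(\|u\|\le2r)\,dz\,du.$$
This makes $\varrho^{(2)}$ constant on $b(o,2r)$ and preserves all the bounds above. The resulting Poisson cluster process is $\Psi$. It depends neither on the kernel nor on the sequence $b_n$.

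*Step 4: the effect of additional clusters.* For large $n$, choose the level $j$ with $Rb_n\le2^{-j}<2Rb_n$. Then $H\asymp h$ and $j\asymp\ln(1/h)$. By (5.6) and (5.8), $L=o(n)$.

Let $\nu$ be the number of level-$j$ centres in $W'=[n/4,3n/4]^d$. It is Poisson with mean $\mu\asymp n^d\pi_jL^{-d}$. Put
$$Q=L^d\gamma l^2,\qquad 3\eta=(\alpha-1)(q_\kappa/q-1)>0.$$
By (5.8),
$$\mu Q^2\asymp j^{-2s}n^dh^{1-3\eta}.\tag{5.10}$$

Let $t$ be an integer with $1\le t\le\mu+1$. Add to $\Psi$ another $t$ independent level-$j$ clusters, with centres uniform in $W'$. They lie inside $W_n$. Write the new value of $S_n$ as
$$S_n^{(t)}=S_n+Y+Y',$$
where $Y$ collects the pairs that lie within one added group.

The variable $Y$ is a compound Poisson sum whose terms are bounded by $cl^2$. By (G2),
$$\mathbb EY\ge c\,tQ,\qquad \operatorname{Var}Y\le c\,tL^d\gamma l^4=o\big((tQ)^2\big).\tag{5.11}$$

Every pair counted in $Y'$ joins an added point to a point outside its group. The mean number of added points is $O(tL^dm)$. By the Mecke formula, the points outside a given added group have intensity at most
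$$\lambda+2m+c(t-1)mL^d/n^d\le cm.$$
The three terms come from $\Psi$, from the same cluster, and from the other added clusters. Hence
$$\mathbb E|Y'|\le c\,tL^dm^2h=o(tQ).\tag{5.12}$$
The last step uses $mh\to0$ for the first row of the table, and $h\to0$ for the second.

*Step 5: conclusion.* The Mecke formula, (5.11) and (5.12) give
$$\operatorname{Cov}(S_n,\nu)=\mu\,\mathbb E(S_n^{(1)}-S_n)\ge c\mu Q.$$
By the Cauchy–Schwarz inequality, $\operatorname{Var}S_n\ge c\mu Q^2$. Now (5.10) shows that
$$\operatorname{Var}S_n\big/\big(n^dh^{1-2\eta}\big)\to\infty.\tag{5.13}$$
This is (2.1).

Under (5.7) we have $\mu\to\infty$. Take $t=\lceil\sqrt\mu/j\rceil$. Given $\nu$, the level-$j$ clusters with centres in $W'$ are independent and distributed like the added ones. The total variation distance between the laws of $S_n$ and $S_n^{(t)}$ is therefore at most that between the laws of $\nu$ and $\nu+t$. The latter is at most
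$$t\max_i\mathbb P(\nu=i)\le ct/\sqrt\mu\to0.$$

Put $w_n=2h^{-\eta}\sqrt{n^dh}$. By (5.10), $w_n=o(tQ)$. So (5.11) and (5.12) give $\mathbb P(S_n^{(t)}-S_n>w_n)\to1$. Uniformly in $y$, we conclude that
$$\mathbb P(y-w_n\le S_n\le y)\le\mathbb P(S_n\le y)-\mathbb P(S_n^{(t)}\le y)+o(1)\to0.\tag{5.14}$$
This is (2.2). ∎

## 6. PROOFS OF THE RESULTS OF SECTION 3

### 6.1. Proof of Theorem 3.1

The value of $\kappa$ in the theorem is admissible in the sphere case, so (5.2) holds. Now $\varphi$ is even and $\varrho^{(2)}(u)=\lambda g(\|u\|)$. In polar coordinates, (5.1) becomes
$$v=2\,d\omega_dr^{d-1}\lambda^2g(r)\int k^2.$$
Since $\hat g_n(r)=S_n/(d\omega_dr^{d-1}n^dh)$, the theorem follows. ∎

### 6.2. Proof of Theorem 3.2

Only the groups in Section 5.2 have to be changed. Put $\kappa=d+2$, $H=\varepsilon$ and $V=\varepsilon^{(d+1)/2}$, so that $V^2H=H^\kappa$.

Write $y=(\bar y,y_d)\in\mathbb R^{d-1}\times\mathbb R$, put $c_0=2+4/r$, and define two plates by
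$$A=\{\|\bar y\|\le\sqrt\varepsilon,\ |y_d|\le\varepsilon\},\qquad A'=\{\|\bar y\|\le\sqrt\varepsilon,\ |y_d-r|\le c_0\varepsilon\}.$$
Both have volume of order $V$. For large $j_0$, their diameters are less than $r/2$ and their distance exceeds $r/2$. A group consists of $l$ independent uniform points in each plate, to all of which one uniformly distributed orthogonal map is applied.

*Verification of (G1).* For a fixed orientation we have $\tau_i\le c\,l^iV^{1-i}$, as before. Suppose that two points of the tuple are at least $r/2$ apart. They must then belong to different plates. This forces the common axis of the plates to lie within angle $c\sqrt\varepsilon$ of the line through the two points. Such an orientation has probability at most $c\,\varepsilon^{(d-1)/2}=cV/H$. Averaging over orientations gives (G1).

*Verification of (G2).* Distances do not depend on the orientation, and only pairs from different plates contribute. Fix $\xi\in A$ and $\bar y$ with $\|\bar y\|\le\sqrt\varepsilon$. For $y=(\bar y,y_d)\in A'$ we have
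$$y_d-\xi_d\le\|y-\xi\|\le y_d-\xi_d+4\varepsilon/r.$$
As $y_d$ runs through $[r-c_0\varepsilon,r+c_0\varepsilon]$, the distance $\|y-\xi\|$ therefore covers $[r-\varepsilon,r+\varepsilon]$. Its derivative with respect to $y_d$ is $1+O(\varepsilon)$. If $Rb\le\varepsilon<2Rb$ and $b$ is small, a change of variables gives
$$\frac1{2c_0\varepsilon}\int_{r-c_0\varepsilon}^{r+c_0\varepsilon}k\Big(\frac{\|y-\xi\|-r}{b}\Big)dy_d=\frac{b\,(1+O(\varepsilon))}{2c_0\varepsilon}\ge c.$$
This proves (G2).

The assumptions on $a$ allow us to arrange (5.6) and, for the last assertion, (5.7). Steps 2–5 of Section 5.2 now apply unchanged. Every component of the process is isotropic, including the added pairs, because $\chi$ is radial. Relations (5.13) and (5.14), with $h=b_n$, are the two assertions of the theorem. ∎

## References

[1] Biscio, C. A. N. and Lavancier, F. (2016). Brillinger mixing of determinantal point processes and statistical applications. *Electron. J. Statist.*, **10**, 582–607.

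[2] Biscio, C. A. N. and Waagepetersen, R. (2019). A general central limit theorem and a subsampling variance estimator for α-mixing point processes. *Scand. J. Statist.*, **46**, 1168–1190.

[3] Doukhan, P. (1994). *Mixing: Properties and Examples*. Springer, New York.

[4] El Machkouri, M. (2011). Asymptotic normality of the Parzen–Rosenblatt density estimator for strongly mixing random fields. *Stat. Inference Stoch. Process.*, **14**, 73–84.

[5] Erdős, P. (1960). On sets of distances of $n$ points in Euclidean space. *Magyar Tud. Akad. Mat. Kutató Int. Közl.*, **5**, 165–169.

[6] Florakis, K., Letort, V., Faÿ, G. and Trevezas, S. (2026). Estimating the total parent intensity of a superposition of Neyman–Scott cluster processes from the pair correlation function at the origin. arXiv:2612.13792.

[7] Heinrich, L. (1988). Asymptotic Gaussianity of some estimators for reduced factorial moment measures and product densities of stationary Poisson cluster processes. *Statistics*, **19**, 87–106.

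[8] Heinrich, L. (1994). Normal approximation for some mean-value estimates of absolutely regular tessellations. *Math. Methods Statist.*, **3**, 1–24.

[9] Heinrich, L. and Klein, S. (2014). Central limit theorems for empirical product densities of stationary point processes. *Stat. Inference Stoch. Process.*, **17**, 121–138.

[10] Heinrich, L. and Liebscher, E. (1997). Strong convergence of kernel estimators for product densities of absolutely regular point processes. *J. Nonparametr. Statist.*, **8**, 65–96.

[11] Kővári, T., Sós, V. T. and Turán, P. (1954). On a problem of K. Zarankiewicz. *Colloq. Math.*, **3**, 50–57.

[12] Mastrilli, G. (2025). Minimax estimation of the structure factor of spatial point processes. arXiv:2511.14551.

[13] Oberlin, D. and Oberlin, R. (2012). Unit distance problems. arXiv:1209.6537.

[14] Stein, E. M. (1993). *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press, Princeton.
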